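# A short convergence proof for a modified Halpern algorithm for split equality minimization and fixed point problems under a corrected step size condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Taiwo, Jolaoso and Mewomo (2019) stated a strong convergence theorem for a modified Halpern algorithm in $p$-uniformly convex, uniformly smooth Banach spaces. The algorithm addresses a split equality convex minimization and fixed point problem for Bregman quasi-nonexpansive mappings whose asymptotic fixed points are fixed points. As printed, the theorem is false: its proof uses two step size bounds that are not among the hypotheses. We give a short proof under a step size condition weaker than those two bounds, with quasi-nonexpansiveness understood as in the original proof. The argument consists of one estimate and one application of weak compactness. It needs no case distinction and no auxiliary lemma on real sequences, and smoothness suffices in place of uniform smoothness. Explicit examples show that corrections are necessary.

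**Keywords** Split equality problem · Halpern iteration · Bregman distance · Proximal operator · Fixed point problem

**Mathematics Subject Classification** 47H10 · 47J25 · 65J15 · 90C25

## 1 Introduction

Let $C$ and $Q$ be closed convex sets in real Banach spaces $E_1$ and $E_2$, and let $A\colon E_1\to E_2$ be bounded and linear. The split feasibility problem of Censor and Elfving (1994) is to

$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$

Byrne (2002) solved it by a projected gradient method, which Schöpfer et al. (2008) carried over to Banach spaces. In the split equality version there are two unknowns, coupled by an equation $Ax=By$. Moudafi and Al-Shemas (2013) treated this version with fixed point constraints in Hilbert spaces, and Zhao (2015) gave step sizes for it that do not involve $\|A\|$ or $\|B\|$.

Now let $A\colon E_1\to E_3$ and $B\colon E_2\to E_3$ be bounded linear operators. For $i=1,2$, let $T_i$ be a self-mapping of $E_i$ with fixed point set $F(T_i)$, and let $f,g$ be convex functions on $E_1,E_2$. Taiwo et al. (2019) studied the problem

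$$\text{find } x\in F(T_1)\cap\operatorname{Argmin} f,\quad y\in F(T_2)\cap\operatorname{Argmin} g\quad\text{with } Ax=By. \tag{1.2}$$

We write $\Omega$ for its solution set. Their algorithm, (3.1) below, takes a gradient step, a proximal step, and an averaging step that gives weight $\alpha_n$ to an anchor $(u,v)$, as in Halpern (1967). The step size obeys $0<\gamma_n^{q-1}<\rho_n$, where $\rho_n$ is computed from the current iterate. Their main result, Theorem 3.2, asserts strong convergence to the Bregman projection of the anchor onto $\Omega$.

That statement cannot be proved exactly as printed. We make three corrections, each guided by the original proof.

1. *Step sizes.* Put $\sigma_n=\rho_n-\gamma_n^{q-1}$. After their inequality (3.11), the authors assume that $\sigma_n$ is bounded away from zero. They also discard a factor $\gamma_n$, which requires the same of $\gamma_n$. Neither bound is a hypothesis, and the theorem fails if only one of them is imposed (Examples 5.1 and 5.2). We assume only
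$$\frac{\alpha_n}{\gamma_n}\to0\qquad\text{and}\qquad\frac{\alpha_n}{\gamma_{n+1}\sigma_{n+1}}\to0. \tag{1.3}$$
Since $\alpha_n\to0$, the two bounds together imply (1.3).
2. *Order of arguments.* Their Definition 2.3(4) places the fixed point in the second argument of the Bregman distance, whereas their proof places it in the first. We follow the proof. With the other order the theorem is false (Example 5.3).
3. *The limit.* They denote the limit by $(\Pi_\Omega u,\Pi_\Omega v)$. Since $\Omega\subset E_1\times E_2$, we read this as the projection $\Pi_\Omega(u,v)$ in the product space.

The original proof follows a standard pattern. One bounds the iterates, shows that consecutive iterates approach each other, and applies the variational inequality for the projection. The proof then ends in two cases, treated by the lemmas of Xu (2002) and Maingé (2008). For the normalized duality mapping, Halpern's method with a relatively nonexpansive mapping was analysed by Nilsrakoo and Saejung (2011), and Aoyama et al. (2012) proved a general theorem of this kind by means of the same two lemmas. Saejung and Yotkaew (2012) and He and Yang (2013) absorbed the two cases into a single lemma on sequences. Li et al. (2020) use such a lemma for split equality problems in Hilbert spaces. One can also avoid the cases by comparing the residuals with $\alpha_n$. We borrow that idea from the Hilbert space literature on split problems; see, for example, Wang and Xu (2018).

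Our aim is to remove most of the remaining work, and two observations allow this.

First, the averaging step satisfies an exact identity, known in statistics as the bias–variance decomposition for Bregman distances (see Pfau 2025). The terms that the usual convexity estimate discards are the fixed point residuals and the distance to the anchor. Keeping them removes the need for a uniform convexity inequality in the dual space, for uniform continuity of the duality mapping, and for the variational inequality.

Second, we measure progress just after the gradient step. Every residual then refers to the same iterate $(x_{n+1},y_{n+1})$, so we never have to show that consecutive iterates are close.

The complete argument consists of Lemmas 2.2 and 2.3 and Theorems 3.1 and 3.2. Section 4 records two applications, and Section 5 contains the examples.

## 2 Preliminaries

Throughout, $1<q\le2\le p$ and $1/p+1/q=1$. Weak convergence is denoted by $\rightharpoonup$. In a smooth real Banach space $E$, the duality mapping $J=J_p^E$ is the Gâteaux derivative of $\|\cdot\|^p/p$. It satisfies $\langle x,Jx\rangle=\|x\|^p=\|Jx\|^q$. We use the same letter $J$ in every space.

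For the rest of this section, $E$ is smooth and $p$-uniformly convex, the latter meaning that its modulus of convexity is at least a positive multiple of $\epsilon^p$. Then $E$ is reflexive and strictly convex, $J$ is a bijection with inverse $J_q^{E^*}$, and $E^*$ is $q$-uniformly smooth (see Chidume 2009). A *smoothness constant* of $E^*$ is a number $\kappa>0$ such that

$$\|Jx-\eta\|^q\le\|Jx\|^q-q\langle x,\eta\rangle+\kappa\|\eta\|^q\qquad(x\in E,\ \eta\in E^*). \tag{2.1}$$

Such constants exist (Xu 1991). They enter the step size rule of Taiwo et al. (2019), so (2.1) is part of the specification of the algorithm.

The Bregman distance is

$$\Delta(z,x)=\frac{\|z\|^p}{p}-\langle z,Jx\rangle+\frac{\|Jx\|^q}{q}\ \ge 0. \tag{2.2}$$

It is continuous and strictly convex in $z$. Expanding the terms gives the three-point identity

$$\Delta(z,x)=\Delta(z,w)+\Delta(w,x)+\langle z-w,Jw-Jx\rangle. \tag{2.3}$$

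Let $f\colon E\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\gamma>0$. The function $\gamma f+\Delta(\cdot,s)$ is coercive, strictly convex and lower semicontinuous. Its unique minimizer is denoted by $\operatorname{prox}_{\gamma f}s$.

**Definition 2.1** A mapping $T\colon E\to E$ is *Bregman quasi-nonexpansive* if $F(T)\neq\emptyset$ and
$$\Delta(z,Tx)\le\Delta(z,x)\qquad(z\in F(T),\ x\in E).$$
The set $\hat F(T)$ of *asymptotic fixed points* consists of the weak limits of sequences $\{x_k\}$ with $\|x_k-Tx_k\|\to0$.

The next two lemmas are known. In particular, part (c) below is the decomposition mentioned in the introduction, part (d) goes back to Chen and Teboulle (1993), and for Lemma 2.3 one may compare Matsushita and Takahashi (2005). We include all the proofs.

**Lemma 2.2** *Let $z,x,s\in E$, let $\eta\in E^*$, and let $\kappa$ satisfy (2.1).*

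(a) *If $Js=Jx-\eta$, then $\Delta(z,s)\le\Delta(z,x)-\langle x-z,\eta\rangle+\frac{\kappa}{q}\|\eta\|^q$.*

(b) $\Delta(z,x)\ge\frac{\kappa^{1-p}}{p}\|z-x\|^p$.

(c) *If $Jw=\sum_i\theta_iJw_i$ is a finite convex combination, then*
$$\Delta(z,w)=\sum_i\theta_i\big[\Delta(z,w_i)-\Delta(w,w_i)\big].$$

(d) *If $w=\operatorname{prox}_{\gamma f}s$ and $f(z)<\infty$, then $\Delta(z,w)\le\Delta(z,s)-\gamma\big(f(w)-f(z)\big)$.*

*Proof* (a) Write out $\Delta(z,s)$ by (2.2) and apply (2.1) to the last term.

(b) Take $\eta=\kappa^{1-p}J(x-z)$ in (a) and use $\Delta(z,s)\ge0$.

(c) By (2.3), the $i$th bracket equals $\Delta(z,w)+\langle z-w,Jw-Jw_i\rangle$. The pairings have weighted sum zero.

(d) Compare the minimizer $w$ with $w+t(z-w)$, use the convexity of $f$, divide by $t$ and let $t\downarrow0$. This gives $\gamma(f(w)-f(z))\le\langle z-w,Jw-Js\rangle$. By (2.3), the right side is at most $\Delta(z,s)-\Delta(z,w)$. □

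**Lemma 2.3** *If $T$ is Bregman quasi-nonexpansive, then $F(T)$ is closed and convex.*

*Proof* We have $F(T)=\{z:\Delta(z,Tx)\le\Delta(z,x)\text{ for all }x\}$. One inclusion is the definition, and the other follows by taking $x=z$. By (2.2), each of these inequalities is a continuous affine constraint on $z$. □

## 3 Main results

The following assumptions hold throughout this section.

- $E_1$ and $E_2$ are smooth, $p$-uniformly convex real Banach spaces, and $C_q,D_q$ are smoothness constants of $E_1^*,E_2^*$. The space $E_3$ is any smooth real Banach space.
- $A\colon E_1\to E_3$ and $B\colon E_2\to E_3$ are bounded linear operators.
- $f\colon E_1\to\mathbb R\cup\{+\infty\}$ and $g\colon E_2\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous.
- $T_1\colon E_1\to E_1$ and $T_2\colon E_2\to E_2$ are Bregman quasi-nonexpansive, and $\Omega\ne\emptyset$.

Fix $(u,v),(x_1,y_1)\in E_1\times E_2$ and sequences $\{\alpha_n\}\subset[0,1]$ and $\{\beta_n\},\{\delta_n\}\subset(0,1)$. With $r_n=Ax_n-By_n$, the algorithm of Taiwo et al. (2019) reads

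$$\begin{cases}
Js_n=Jx_n-\gamma_nA^*Jr_n,\qquad u_n=\operatorname{prox}_{\gamma_nf}s_n,\\[2pt]
Jt_n=Jy_n+\gamma_nB^*Jr_n,\qquad v_n=\operatorname{prox}_{\gamma_ng}t_n,\\[2pt]
Jx_{n+1}=\alpha_nJu+(1-\alpha_n)\big[\beta_nJu_n+(1-\beta_n)JT_1u_n\big],\\[2pt]
Jy_{n+1}=\alpha_nJv+(1-\alpha_n)\big[\delta_nJv_n+(1-\delta_n)JT_2v_n\big].
\end{cases}\tag{3.1}$$

Put $K_n=C_q\|A^*Jr_n\|^q+D_q\|B^*Jr_n\|^q$. If $r_n\ne0$, the step size $\gamma_n>0$ is chosen so that

$$\sigma_n:=\rho_n-\gamma_n^{q-1}>0,\qquad\text{where }\rho_n=\frac{q\|r_n\|^p}{K_n}. \tag{3.2}$$

If $r_n=0$, then $\gamma_n$ is any positive number and we set $\sigma_n=1$. (The source also admits a zero step in this case, but its proximal operator is then undefined.) For every $(x^*,y^*)\in\Omega$, the equation $Ax^*=By^*$ gives

$$\|r_n\|^p=\langle x_n-x^*,A^*Jr_n\rangle-\langle y_n-y^*,B^*Jr_n\rangle. \tag{3.3}$$

In particular, $K_n>0$ whenever $r_n\ne0$, so (3.2) makes sense.

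We abbreviate

$$a=(u,v),\qquad z_n=(x_n,y_n),\qquad w_n=(u_n,v_n),\qquad Tw_n=(T_1u_n,T_2v_n).$$

The Bregman distance between two pairs is the sum of the distances between their components. We also put

$$h(x,y)=(f(x)-\min f)+(g(y)-\min g),\qquad\lambda_n=\min\{\beta_n,1-\beta_n,\delta_n,1-\delta_n\}.$$

By Lemma 2.3, $\Omega$ is closed and convex. Hence the coercive, strictly convex function $\Delta(\cdot,a)$ has a unique minimizer on $\Omega$, denoted by $\Pi_\Omega(u,v)$.

**Theorem 3.1** *Let $z^*=(x^*,y^*)\in\Omega$, and put $m=\Delta(z^*,a)$ and $e_n=\Delta(x^*,s_n)+\Delta(y^*,t_n)$. Define the nonnegative numbers*

$$G_n=\frac{\gamma_n\sigma_nK_n}{q},\qquad H_n=\gamma_nh(w_n)+\lambda_n\big[\Delta(z_{n+1},w_n)+\Delta(z_{n+1},Tw_n)\big].$$

*Then, for all $n\geq 1$,*

$$e_{n+1}+G_{n+1}\ \le\ \Delta(z^*,z_{n+1})\ \le\ (1-\alpha_n)(e_n-H_n)+\alpha_n\big[m-\Delta(z_{n+1},a)\big]. \tag{3.4}$$

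*In particular, $\{x_n\}$ and $\{y_n\}$ are bounded.*

*Proof* Apply Lemma 2.2(a) to $s_n$ and to $t_n$, add, and use (3.3):

$$e_n\le\Delta(z^*,z_n)-\gamma_n\|r_n\|^p+\frac{\gamma_n^qK_n}{q}=\Delta(z^*,z_n)-G_n.$$

With $n+1$ in place of $n$, this is the first inequality in (3.4).

Next apply Lemma 2.2(c) to $x_{n+1}$, whose image under $J$ is a convex combination of $Ju$, $Ju_n$ and $JT_1u_n$. Since $\Delta(x^*,T_1u_n)\le\Delta(x^*,u_n)$, we get

$$\begin{aligned}\Delta(x^*,x_{n+1})\le{}&\alpha_n\big[\Delta(x^*,u)-\Delta(x_{n+1},u)\big]\\&+(1-\alpha_n)\big[\Delta(x^*,u_n)-\lambda_n\Delta(x_{n+1},u_n)-\lambda_n\Delta(x_{n+1},T_1u_n)\big].\end{aligned}$$

Add the corresponding inequality for $y_{n+1}$, and insert the bound $\Delta(z^*,w_n)\le e_n-\gamma_nh(w_n)$ from Lemma 2.2(d). This gives the second inequality in (3.4).

Finally, (3.4) and induction give $e_{n+1}\le\Delta(z^*,z_{n+1})\le\max\{e_1,m\}$. Boundedness follows from Lemma 2.2(b). □

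**Theorem 3.2** *In addition to the assumptions of this section, suppose that $\hat F(T_i)=F(T_i)$ for $i=1,2$, and that*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(iii) $0<\liminf_n\delta_n\le\limsup_n\delta_n<1$;

(iv) $\alpha_n/\gamma_n\to0$ *and* $\alpha_n/(\gamma_{n+1}\sigma_{n+1})\to0$.

*Then the sequence $\{(x_n,y_n)\}$ generated by (3.1) and (3.2) converges strongly to $\Pi_\Omega(u,v)$.*

*Proof* Take $z^*=\Pi_\Omega(u,v)$ in Theorem 3.1, so that $m=\min_\Omega\Delta(\cdot,a)$. Fix $\varepsilon>0$. We claim that

$$e_{n+1}\le(1-\alpha_n)e_n+\alpha_n\varepsilon\qquad\text{for all large }n. \tag{3.5}$$

Suppose that this inequality fails on an infinite set $N$ of indices. For $n\in N$, (3.4) gives

$$\alpha_n\Delta(z_{n+1},a)+G_{n+1}+(1-\alpha_n)H_n<\alpha_n(m-\varepsilon).$$

All three terms on the left are nonnegative. Hence $\alpha_n>0$ and

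$$\Delta(z_{n+1},a)<m-\varepsilon,\qquad G_{n+1}\le m\alpha_n,\qquad(1-\alpha_n)H_n\le m\alpha_n. \tag{3.6}$$

By (i)–(iv) and Lemma 2.2(b), the last two bounds show that, along $N$,

$$K_{n+1}\to0,\qquad h(w_n)\to0,\qquad z_{n+1}-w_n\to0,\qquad z_{n+1}-Tw_n\to0.$$

By boundedness and reflexivity, we may shrink $N$ so that $z_{n+1}\rightharpoonup\bar z=(\bar x,\bar y)$ along $N$. Then $w_n\rightharpoonup\bar z$ as well, and we check the three constraints.

- Since $w_n-Tw_n\to0$ and $\hat F(T_i)=F(T_i)$, we have $\bar x\in F(T_1)$ and $\bar y\in F(T_2)$.
- Since $h\geq 0$ is weakly lower semicontinuous, $h(\bar z)=0$. Thus $\bar x$ minimizes $f$ and $\bar y$ minimizes $g$.
- Since $K_{n+1}\to0$ and the iterates are bounded, (3.3) gives $r_{n+1}\to0$. Thus $A\bar x=B\bar y$.

Therefore $\bar z\in\Omega$. But $\Delta(\cdot,a)$ is weakly lower semicontinuous, so (3.6) gives $\Delta(\bar z,a)\le m-\varepsilon$. This contradicts the definition of $m$ and proves (3.5).

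If (3.5) holds from the index $n_0$ on, then

$$e_{n+1}-\varepsilon\le(e_{n_0}-\varepsilon)\prod_{k=n_0}^{n}(1-\alpha_k)\qquad(n\ge n_0).$$

The product tends to zero by (i). Since $\varepsilon$ was arbitrary, $e_n\to0$. Now (3.4) gives $\Delta(z^*,z_{n+1})\le e_n+m\alpha_n\to0$, and Lemma 2.2(b) yields $z_n\to z^*$. □

We note two consequences. The first is the theorem of Taiwo et al. (2019) with the two bounds used in their proof made explicit.

**Corollary 3.3** *Theorem 3.2 remains true if* (iv) *is replaced by $\liminf_n\gamma_n>0$ and $\liminf_n\sigma_n>0$. These bounds hold, for instance, if $\theta\in(0,1)$ and $\gamma>0$ are fixed, $\gamma_n^{q-1}=\theta\rho_n$ when $r_n\ne0$, and $\gamma_n=\gamma$ otherwise.*

*Proof* The two bounds and (i) imply (iv). For the second assertion, note that $\rho_n\ge q/(C_q\|A\|^q+D_q\|B\|^q)$ whenever $r_n\ne0$. □

A mapping $T$ is *Bregman firmly nonexpansive* if, for all $x$ and $y$,

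$$\langle Tx-Ty,(Jx-JTx)-(Jy-JTy)\rangle\ge0. \tag{3.7}$$

**Corollary 3.4** *Let $E_1$ and $E_2$ also be uniformly smooth. Then the hypotheses on $T_1,T_2$ in Theorem 3.2 hold whenever these mappings are Bregman firmly nonexpansive and have fixed points.*

*Proof* We recall the standard argument (cf. Reich and Sabach 2011). Taking $y\in F(T)$ in (3.7) and using (2.3) gives quasi-nonexpansiveness.

Suppose that $x_k\rightharpoonup y$ and $x_k-Tx_k\to0$. Uniform smoothness makes $J$ uniformly continuous on bounded sets, so $Jx_k-JTx_k\to0$. Letting $k\to\infty$ in (3.7) with $x=x_k$, we obtain
$$\Delta(y,Ty)+\Delta(Ty,y)=\langle y-Ty,Jy-JTy\rangle\le0.$$
Hence $y=Ty$. □

## 4 Applications

The two applications given by Taiwo et al. (2019) remain valid under the corrected step size condition. We keep the assumptions of Section 3 on the spaces and on $A,B,f,g$. We also assume that $E_1$ and $E_2$ are uniformly smooth, and that (3.2) and (i)–(iv) hold.

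### 4.1 Equilibrium problems

For $i=1,2$, let $X_i\subset E_i$ be nonempty, closed and convex, and let $\Phi_i\colon X_i\times X_i\to\mathbb R$ be a bifunction. Assume that $\Phi_i$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first argument, and is convex and lower semicontinuous in its second. Put $EP(\Phi_i)=\{x\in X_i:\Phi_i(x,y)\ge0\text{ for all }y\in X_i\}$.

The resolvent $\operatorname{Res}_{\Phi_i}$ sends $x\in E_i$ to the unique $w\in X_i$ with $\Phi_i(w,y)+\langle y-w,Jw-Jx\rangle\ge0$ for all $y\in X_i$. It is Bregman firmly nonexpansive and has fixed point set $EP(\Phi_i)$ (Reich and Sabach 2010). Theorem 3.2 and Corollary 3.4 give the following result.

**Theorem 4.1** *Let $\Omega$ be the solution set of (1.2) with $EP(\Phi_i)$ in place of $F(T_i)$. If $\Omega\ne\emptyset$, then (3.1) with $T_i=\operatorname{Res}_{\Phi_i}$ converges strongly to $\Pi_\Omega(u,v)$.*

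### 4.2 Maximal monotone inclusions

Let $M_i\colon E_i\to2^{E_i^*}$ be maximal monotone. The resolvent $(J+M_i)^{-1}J$ is everywhere defined, single-valued and Bregman firmly nonexpansive, and its fixed point set is $M_i^{-1}(0)$ (Bauschke et al. 2003). The same two results therefore apply.

**Theorem 4.2** *Let $\Omega$ be the solution set of (1.2) with $M_i^{-1}(0)$ in place of $F(T_i)$. If $\Omega\ne\emptyset$, then (3.1) with $T_i=(J+M_i)^{-1}J$ converges strongly to $\Pi_\Omega(u,v)$.*

## 5 Examples

The iterates in these examples can be followed exactly. We take $\beta_n=\delta_n=1/2$ throughout.

In the first two examples, let $E_1=E_2=E_3=\mathbb R$, $p=q=2$ and $C_q=D_q=1$. Take $A=T_1=T_2=I$, $B=0$, $f=g=0$, $u=1$, $x_1=1/2$ and $v=y_1=0$. Then $\Omega=\{0\}\times\mathbb R$. As long as $x_n\ne0$, rule (3.2) says $0<\gamma_n<2$, and $\sigma_n=2-\gamma_n$. The iteration is

$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\gamma_n)x_n.$$

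**Example 5.1** (Steps near the lower endpoint) Let $\alpha_n=1/(n+1)$ and $\gamma_n=1/n$. Then
$$x_{n+1}=\frac{1+(n-1)x_n}{n+1},$$
so $x_n=1/2$ for every $n$. Here $\sigma_n\ge1$.

**Example 5.2** (Steps near the upper endpoint) For $k\ge1$, let
$$\alpha_{2k-1}=0,\qquad\alpha_{2k}=\frac1{k+2},\qquad\gamma_{2k-1}=\gamma_{2k}=1+\sqrt{\frac{k}{k+1}}.$$
Then
$$x_{2k}=-\sqrt{\frac{k}{k+1}}\;x_{2k-1},\qquad x_{2k+1}=\frac{1+kx_{2k-1}}{k+2},$$
so $x_{2k+1}=1/2$ for every $k$. Here $\gamma_n>1$, and $\gamma_n\sigma_n=1/(k+1)$ for $n\in\{2k-1,2k\}$.

Both examples satisfy every printed hypothesis of Theorem 3.2 of Taiwo et al. (2019), yet neither sequence converges to a point of $\Omega$. In both, the two ratios in (iv) are at most $1$. Thus (iv) cannot be weakened to the requirement that these ratios be bounded.

**Example 5.3** (The order of arguments) Let all three spaces be the Euclidean plane with $p=4$, so that $Jx=\|x\|^2x$. Take $A=B=0$, $g=0$, $T_2=I$, $\gamma_n=1$ and $\alpha_n=1/(n+1)$. Define $T_1(\xi_1,\xi_2)=(\xi_1,\psi)$, where $\psi$ is the unique real root of $(\xi_1^2+\psi^2)\psi=1$. This mapping is continuous, so $\hat F(T_1)=F(T_1)$.

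For $y\in F(T_1)$, the vector $JT_1x-Jy$ is horizontal, while $x-T_1x$ is vertical. Hence (2.3) gives $\Delta(T_1x,y)\le\Delta(x,y)$, which is quasi-nonexpansiveness with the arguments in the printed order.

Let $f$ be the indicator function of the line $\xi_2=1/2$. Then
$$F(T_1)\cap\operatorname{Argmin}f=\{(\pm\sqrt7/2,\,1/2)\}.$$
If $u=x_1=0$, induction shows that $u_n=(0,1/2)$, that $T_1u_n=(0,1)$, and that every $x_n$ lies on the vertical axis. The iterates therefore stay away from $\Omega$, although (i)–(iv) hold.

## References

Aoyama K, Kimura Y, Kohsaka F (2012) Strong convergence theorems for strongly relatively nonexpansive sequences and applications. arXiv:1202.1628

Bauschke HH, Borwein JM, Combettes PL (2003) Bregman monotone optimization algorithms. SIAM J Control Optim 42:596–636

Byrne C (2002) Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl 18:441–453

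Censor Y, Elfving T (1994) A multiprojection algorithm using Bregman projections in a product space. Numer Algorithms 8:221–239

Chen G, Teboulle M (1993) Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J Optim 3:538–543

Chidume CE (2009) Geometric properties of Banach spaces and nonlinear iterations. Lecture Notes in Mathematics, vol 1965. Springer, London

Halpern B (1967) Fixed points of nonexpanding maps. Bull Am Math Soc 73:957–961

He S, Yang C (2013) Solving the variational inequality problem defined on intersection of finite level sets. Abstr Appl Anal 2013:942315

Li S, Tan B, Zhou Z (2020) Self-adaptive-type CQ algorithms for split equality problems. arXiv:2011.07969

Maingé PE (2008) Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal 16:899–912

Matsushita S, Takahashi W (2005) A strong convergence theorem for relatively nonexpansive mappings in a Banach space. J Approx Theory 134:257–266

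Moudafi A, Al-Shemas E (2013) Simultaneous iterative methods for split equality problem. Trans Math Program Appl 1(2):1–11

Nilsrakoo W, Saejung S (2011) Strong convergence theorems by Halpern–Mann iterations for relatively nonexpansive mappings in Banach spaces. Appl Math Comput 217:6577–6586

Pfau D (2025) A generalized bias-variance decomposition for Bregman divergences. arXiv:2511.08789 (first circulated in 2013)

Reich S, Sabach S (2010) Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces. Nonlinear Anal 73:122–135

Reich S, Sabach S (2011) Existence and approximation of fixed points of Bregman firmly nonexpansive mappings in reflexive Banach spaces. In: Fixed-point algorithms for inverse problems in science and engineering. Springer, New York, pp 301–316

Saejung S, Yotkaew P (2012) Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal 75:742–750

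Schöpfer F, Schuster T, Louis AK (2008) An iterative regularization method for the solution of the split feasibility problem in Banach spaces. Inverse Probl 24:055008

Taiwo A, Jolaoso LO, Mewomo OT (2019) A modified Halpern algorithm for approximating a common solution of split equality convex minimization problem and fixed point problem in uniformly convex Banach spaces. Comput Appl Math 38:77

Wang F, Xu HK (2018) Weak and strong convergence of two algorithms for the split fixed point problem. Numer Math Theory Methods Appl 11:770–781

Xu HK (1991) Inequalities in Banach spaces with applications. Nonlinear Anal 16:1127–1138

Xu HK (2002) Iterative algorithms for nonlinear operators. J Lond Math Soc (2) 66:240–256

Zhao J (2015) Solving split equality fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operators norms. Optimization 64:2619–2630
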